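# The least quantum memory needed to simulate uniform and delayed Poisson renewal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliott and Gu showed that quantum machines can simulate the uniform and delayed Poisson renewal processes with finite memory entropy. We prove that their machines have the least entropy of any exact simulator of these processes, even when mixed states, dissipative dynamics and oracular information are allowed. The same holds for an infinite-dimensional family of emission densities with bounded support. In all these cases, provided the entropy is finite, the optimal memory states are unique up to an isometry. The uniform process therefore costs $1.2808\ldots$ bits. For the delayed Poisson process we give the cost as a single integral, and show that for long delays it exceeds the excess entropy by an amount tending to $\log_2e$. If the predicted time of the next emission may be wrong by $\epsilon$ in total variation, the least memory for the uniform process falls by $(3.342\ldots+o(1))\sqrt\epsilon$ bits. Finally, we exhibit a renewal process for which the Elliott–Gu machine is not optimal.

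---

A model of a process shows that a certain amount of memory is enough to reproduce it. That amount becomes a property of the process only when no other model can use less. For classical predictive models, the minimality of the $\varepsilon$-machine supplies this guarantee [1]. Quantum models can be smaller [2], but there is no general method for recognising the smallest.

The gap is especially visible in continuous time. Classical predictors of renewal processes generally need a continuum of causal states [3], and so infinite memory. Elliott and Gu [4] constructed quantum simulators, called q-machines, and found finite memory entropies in two examples. For uniformly distributed emission times they obtained about $1.2809$ bits, against a lower bound of $0.4427$ bits from the excess entropy. Are these entropies the true costs of the two processes?

The q-machine makes every pairwise overlap of memory states as large as the statistics allow. This does not settle the question, because increasing all overlaps can increase the entropy [5], and other encodings do beat the q-machine for some Markov chains [6, 7]. Optimality has been proved among pure-state models for the Ising chain [8], and for the heralding coin and its time reversal [9], which have two or three causal states. Sundar et al. [10] recently proved it among all quantum generators, for processes that split into orthogonal two-state sectors. The closely related entanglement of purification [11] is known for a classical bit correlated with another system [12]. These proofs rest on pairwise fidelities or on the largest eigenvalue. We know of no exact minimum for a process with infinitely many mutually overlapping memory states.

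Here, we give a sufficient condition for a q-machine to be optimal among all simulators. We verify it for three families of processes, which include both examples of Ref. [4]. We then identify the minimisers, evaluate the costs, and find how much memory a small error can save. The longer derivations are in a technical appendix.

**Framework.** Consider a renewal process with emission density $\phi$, survival probability $\Phi$ and mean firing rate $\mu>0$. In the steady state, the time $t$ since the last emission (the *age*) and the time $y$ until the next have joint density $P(t,y)=\mu\phi(t+y)$. The age alone has density $\pi(t)=\mu\Phi(t)$.

At age $t$, the q-machine stores the state $|S_t\rangle$ with wavefunction $\sqrt{\phi(t+y)/\Phi(t)}$ in the variable $y$ [4]. We write

$$A(t,y)=\sqrt{P(t,y)},\qquad a_t=A(t,\cdot)=\sqrt{\pi(t)}\,|S_t\rangle .$$

Regarding $A$ as a symmetric integral operator, the steady state of the q-machine is $\rho_q=\int|a_t\rangle\langle a_t|\,dt=A^2$. Its memory is $C_q=S(\rho_q)$, where $S(\rho)=-\mathrm{Tr}\,\rho\log_2\rho$.

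We compare this with a much larger class of devices. An *encoding* is a measurable family of density operators $\rho_t$ on a separable Hilbert space, together with a positive operator-valued measure $\Pi(dy)$. Its memory is $S(\rho)$, where $\rho=\int\pi(t)\rho_t\,dt$. Its *error* is the total variation distance between $P$ and

$$Q(dt,dy)=\pi(t)\,dt\;\mathrm{Tr}\,\rho_t\Pi(dy),$$

that is, the largest difference between the probabilities they give to an event. An encoding is *exact* if its error is zero.

By a simulator we mean any stationary device whose future output depends on its past only through a separable quantum memory. Every exact simulator defines an exact encoding with the same memory entropy. The state $\rho_t$ is its memory conditioned on the age, and $\Pi$ consists of running it until it emits. No assumption is made on purity or on the dynamics. Generative models that hold oracular information, which Ref. [4] sets aside, are included.

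Every encoding can be written as a kernel. By Naimark's theorem and the spectral theorem, there is an isometry $J$ from the memory into $L^2(\nu;\ell^2)$ with $\Pi(B)=J^\dagger 1_BJ$. Here $\nu$ may be taken to be Lebesgue measure plus a finite singular measure. Identify the memory with a subspace of $\ell^2$, and put $M_t=\sqrt{\pi(t)}\,J\rho_t^{1/2}$. This Hilbert–Schmidt operator is given by a function $y\mapsto M(t,y)$ whose values are Hilbert–Schmidt matrices.

The squared Hilbert–Schmidt norm $\|M(t,y)\|_2^2$ is the density of $Q$. The operator $(Mf)(y)=\int M(t,y)f(t)\,dt$ satisfies $MM^\dagger=J\rho J^\dagger$. For an exact encoding the singular part of $\nu$ carries no weight, and

$$\|M(t,y)\|_2=A(t,y)\quad\text{almost everywhere.}\tag{1}$$

We call any kernel satisfying Eq. (1) exact. Minimising the entropy over exact kernels is the continuous analogue of computing the entanglement of purification of $P$.

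**A criterion for optimality.** We compare kernels through the Fredholm determinant

$$L_M(s)=\ln\det(1+sMM^\dagger),\qquad s>0 .$$

For $0\le\lambda\le1$, integration by parts gives

$$-\lambda\ln\lambda=\int_0^\infty\big[\ln(1+s\lambda)-\lambda\ln(1+s)\big]\frac{ds}{s^2},\tag{2}$$

and the integrand is nonnegative. Summing over eigenvalues,

$$S(\rho)\ln2=\int_0^\infty\big[L_M(s)-\ln(1+s)\big]\frac{ds}{s^2}.\tag{3}$$

Determinants have been used in this way before. Mitchison and Jozsa [13] showed that entropy increases with each elementary symmetric polynomial of the spectrum, and Klemeš [14] used such polynomials to compare Toeplitz matrices with entries $\pm1$. The new step is to bound $L_M$ over all kernels satisfying Eq. (1).

Order the ages either increasingly or decreasingly, and write $t'\prec t$ if $t'$ comes first. Define

$$\sigma_t=\int_{t'\prec t}|a_{t'}\rangle\langle a_{t'}|\,dt',\qquad \xi_{s,t}=(1+s\sigma_t)^{-1}a_t .$$

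The function $\xi_{s,t}$ is the residual of a regularised least-squares fit of $a_t$ by the preceding states. We say that the process has *positive residuals* if, for one of the two orders, all $s>0$ and almost all $t$, the function $\xi_{s,t}$ is nonnegative and vanishes wherever $a_t$ does.

*If the process has positive residuals, then every exact kernel satisfies*

$$L_M(s)\ge L_A(s)\quad\text{for all }s>0 .\tag{4}$$

To prove this, put $R_t=\int_{t'\prec t}M_{t'}M_{t'}^\dagger\,dt'$, which is absolutely continuous in trace norm. Differentiating $\ln\det(1+sR_t)$ and integrating back gives the innovations formula of linear estimation [15],

$$L_M(s)=s\int\mathrm{Tr}\,M_t^\dagger(1+sR_t)^{-1}M_t\,dt,\qquad L_A(s)=s\int\langle a_t|\xi_{s,t}\rangle\,dt .\tag{5}$$

We compare the integrands at fixed $s$ and $t$, writing $\xi=\xi_{s,t}$. Let $B=1+sR_t$. For any Hilbert–Schmidt $X$, expanding $\|B^{-1/2}M_t-B^{1/2}X\|_2^2\ge0$ gives

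$$\mathrm{Tr}\,M_t^\dagger B^{-1}M_t\ \ge\ 2\,\mathrm{Re}\,\mathrm{Tr}\,X^\dagger M_t-\|X\|_2^2-s\int_{t'\prec t}\|M_{t'}^\dagger X\|_2^2\,dt' .\tag{6}$$

We take the magnitude of $X$ from the q-machine and its direction from the competitor:

$$X(y)=\xi(y)\,\frac{M(t,y)}{A(t,y)},$$

with $X(y)=0$ where $A(t,y)=0$. Positive residuals ensure that $\|X(y)\|_2=\xi(y)$ almost everywhere. Hence $\mathrm{Tr}\,X^\dagger M_t=\langle\xi|a_t\rangle$ and $\|X\|_2=\|\xi\|$, while

$$\|M_{t'}^\dagger X\|_2=\Big\|\int M(t',y)^\dagger X(y)\,dy\Big\|_2\le\int A(t',y)\xi(y)\,dy=\langle a_{t'}|\xi\rangle .$$

The right side of Eq. (6) is therefore at least

$$2\langle\xi|a_t\rangle-\langle\xi|(1+s\sigma_t)|\xi\rangle=\langle a_t|\xi\rangle .$$

With Eq. (5), this proves Eq. (4).

By Eq. (3), it follows that $S(\rho)\ge C_q$. The same conclusion holds for every Rényi entropy of order $0<\alpha\le2$. Indeed, $\mathrm{Tr}\rho^\alpha$ is a fixed positive multiple of $\int L_M(s)s^{-1-\alpha}ds$ when $0<\alpha<1$, and of $\int[s-L_M(s)]s^{-1-\alpha}ds$ when $1<\alpha<2$. Order two follows by continuity.

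**Processes with optimal q-machines.** Appendices A and B show that three families have positive residuals:

- **(a)** Truncated exponentials: $\phi(t)\propto e^{-\gamma t}$ on $[0,\tau)$ and zero elsewhere, for any real $\gamma$. The uniform process has $\gamma=0$.
- **(b)** Delayed Poisson processes: $\phi(t)=\tau_L^{-1}e^{-(t-\tau_R)/\tau_L}$ for $t>\tau_R$ and zero elsewhere.
- **(c)** Densities that vanish outside $[0,\tau)$ and there satisfy $\sqrt{\phi(t)}=\int_{[0,\infty)}e^{\theta t}\,m(d\theta)$ for some positive measure $m$.

Family (c) is infinite-dimensional. It contains the densities proportional to $(\tau-t)^{-\beta}$ with $0\le\beta<1$, and to $(c-t)^{-\beta}$ with $c>\tau$ and $\beta>0$.

Together with the equality case in Appendix C, this gives our main result.

*For a process in family (a), (b) or (c), every exact encoding, and hence every exact simulator, has memory at least $C_q$. If $C_q$ is finite and is attained, then there is a single isometry that maps $|S_t\rangle\langle S_t|$ to $\rho_t$ for $\pi$-almost every $t$.*

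An optimal memory is thus in a pure state fixed by the age. A pure state cannot be correlated with anything else, so any dependence on the earlier past or on a hidden random variable has a strictly positive cost.

Some hypothesis on $\phi$ is necessary. Appendix F constructs a smooth, compactly supported density for which reversing the sign of the wavefunction on one interval strictly lowers the memory.

**Examples.** For the uniform process, $\rho_q$ has eigenvalues $\lambda_n=8/[\pi^2(2n-1)^2]$ [4]. The least memory of an exact simulator is therefore

$$-\sum_{n\ge1}\lambda_n\log_2\lambda_n\approx1.2809\text{ bits}.$$

Since $\sum_n\lambda_n^{1/2}$ diverges, every exact simulator also has infinite Rényi entropy at all orders $\alpha\le1/2$.

For the delayed Poisson process, Ref. [4] proved that $C_q$ is finite and evaluated it numerically. With $r=\tau_R/\tau_L$, Appendix D gives the least memory as

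$$C_q=\log_2(1+r)-\frac1{1+r}\int_0^\infty\frac{1+2u}{u^2(1+u)^2}\,\log_2\frac{(1+u)^3+u^3}{(1+u)^3+u^3e^{-(1+2u)r}}\,du .\tag{7}$$

The integral lies between $0$ and $\frac14\log_2e$. The excess entropy is $E=\log_2(1+r)-\frac{r}{1+r}\log_2e$ [4], and so

$$\lim_{r\to\infty}(C_q-E)=\log_2e .$$

As this process approaches a periodic clock, even its best simulator stores about $1.44$ bits more than the past reveals about the future.

**Memory of approximate encodings.** The optimality proof uses the fact that some pairs $(t,y)$ never occur. One might therefore worry that the minimum collapses once a small error is allowed. It does not, and we can give the leading correction.

Let $C(\epsilon)$ be the infimum of the memory over encodings with error at most $\epsilon$. Let $\Omega=\{(t,y):A(t,y)>0\}$, and let $G$ be the kernel of the operator $A\log_2\rho_q$. Appendix E proves the following.

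*For a process in family (a) or (b), as $\epsilon\to0$,*

$$C(\epsilon)=C_q-\kappa\sqrt\epsilon+o(\sqrt\epsilon),\qquad\kappa=2\,\|G1_{\Omega^c}\|_2 .\tag{8}$$

*For the uniform process, $\kappa=\sqrt{2V}\approx3.342$, where $V=\sum_n\lambda_n(\log_2\lambda_n)^2-C_q^2$.*

The encodings that attain Eq. (8) put a small amplitude on forbidden emission times. They suit the digital scheme of Ref. [4], in which a state is prepared from the age and then measured. We do not claim that a self-updating machine attains the same constant.

**Discussion.** The two entropies found by Elliott and Gu are intrinsic to their processes. Neither complex phases, mixed states nor oracular information can reduce them.

Two questions remain outside our results. First, positive residuals are only a sufficient condition, and we have not classified all renewal processes with optimal q-machines. A natural next case is the uniform density on an interval away from zero. For long delays it is related to the sharp Littlewood problem for polynomials with coefficients of modulus one [14].

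Second, our minimum is for a single simulator, and hence for the ensembles of independent simulators considered in Ref. [4]. We have not shown that one joint simulator of $N$ copies needs $NC_q$ bits. This would require a further argument, since the entanglement of purification is not additive in general [16].

## Technical Appendix

**A: Positive residuals for families (a) and (b).** In family (a), put $x=\tau-t$ and $z=y$. In family (b), put $x=t$ and $z=\tau_R-y$. In both cases the amplitude takes the form

$$a_x(z)=f(x)\,g(z)\,1[z<x],$$

with nonnegative $f,g\in L^2(\mathbb R)$. For (a), both are exponentials restricted to $[0,\tau]$. For (b), $f\propto e^{-x/2\tau_L}1[x>0]$ and $g=e^{z/2\tau_L}1[z<\tau_R]$. We order the states by increasing $x$.

Fix $s>0$, and define $h$ and $c$ by

$$h(x)=1+s\int_{-\infty}^xf(x')^2c(x')\,dx',\qquad c(x)=\int_{-\infty}^xg(z)^2h(z)\,dz .\tag{9}$$

Iteration gives a series for $h$ with nonnegative terms. The $k$th term is at most $(s\|f\|^2\|g\|^2)^k/k!^2$. Thus a solution exists, and $1\le h\le\exp(2\sqrt s\,\|f\|\|g\|)$.

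Set $\xi(z)=a_x(z)h(z)/h(x)$. For $x'<x$ we have $\langle a_{x'}|\xi\rangle=f(x')f(x)c(x')/h(x)$. Therefore

$$(s\sigma_x\xi)(z)=\frac{a_x(z)}{h(x)}\,s\int_z^xf(x')^2c(x')\,dx'=a_x(z)\,\frac{h(x)-h(z)}{h(x)} .$$

Hence $(1+s\sigma_x)\xi=a_x$, and $\xi$ is the residual. It is nonnegative and vanishes wherever $a_x$ does, as required.

We also have $s\langle a_x|\xi\rangle=h'(x)/h(x)$, so Eq. (5) gives

$$\det(1+s\rho_q)=h(\infty),\qquad L_A(s)\le2\|f\|\|g\|\sqrt s .\tag{10}$$

**B: Positive residuals for family (c).** Order the states by decreasing age. Fix $t<\tau$, and put $\ell=\tau-t$ and $k(v)=a_t(\ell-v)$ for $0<v<\ell$. Then $k$ is a positive mixture of the functions $e^{-\theta v}$ with $\theta\ge0$.

All preceding states are supported in $(0,\ell)$, where $a_t>0$, so the support condition holds. On $L^2(0,\ell)$ we have $\sigma_t=T^\dagger T$, where $(Tf)(x)=\int_0^xk(x-y)f(y)\,dy$. It remains to show that

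$$\xi=(1+sT^\dagger T)^{-1}k(\ell-\cdot)\ge0 .$$

The function $\xi\in L^2$ depends continuously on $k\in L^2(0,\ell)$. By truncating the mixture to bounded $\theta$ and then approximating it by atoms, we may assume that $k$ is a finite positive sum of exponentials.

We now discretise with step $\delta=\ell/n$. Write $u_j=k(j\delta)=\sum_im_ir_i^j$, with $m_i>0$ and distinct $r_i\in(0,1]$. Let $U$ be the $n\times n$ lower triangular matrix with entries $u_{i-j}$. The corresponding step kernels converge to that of $T$ in $L^2$. So the step functions with values

$$\xi^{(n)}=(1+s\delta^2U^{\mathsf T}U)^{-1}U^{\mathsf T}e_n$$

converge to $\xi$, where $e_n$ is the last coordinate vector. Putting $W=U^{-1}(U^{-1})^{\mathsf T}$ and using $U^{-1}e_n=e_n/u_0$, we obtain

$$\xi^{(n)}=(W+s\delta^2)^{-1}e_n/u_0 .$$

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. To see this, write it as a positive multiple of $1-K$, with $K$ entrywise nonnegative and $\|K\|<1$, and expand. It therefore suffices to show that the off-diagonal entries of $W$ are nonpositive.

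Define $p_j$ by

$$\Big(\sum_{j\ge0}u_jz^j\Big)^{-1}=p_0-\sum_{j\ge1}p_jz^j .\tag{11}$$

We claim that $p_1\ge p_2\ge\dots\ge0$ and $\sum_{j\ge1}p_j\le p_0$. This is a form of Kaluza's theorem [17], and it has a short proof here.

The function $F(\zeta)=\sum_im_i/(\zeta-r_i)$ decreases strictly between its poles. Its zeros $w_l$ therefore lie one in each gap, inside $(0,1)$. The left side of Eq. (11) equals $z/F(1/z)$, and partial fractions give

$$\frac1{F(\zeta)}=p_0\zeta-p_1-\sum_l\frac{c_l}{\zeta-w_l},\qquad c_l=-\frac1{F'(w_l)}>0 .$$

Thus $p_j=\sum_lc_lw_l^{j-2}$ for $j\ge2$, which is nonnegative and nonincreasing. Since $F(0)<0$, we have $p_1>\sum_lc_l/w_l\ge p_2$. Finally, Eq. (11) is positive for $0\le z<1$, so $\sum_{j\ge1}p_j\le p_0$. This proves the claim.

The matrix $U^{-1}$ is lower triangular Toeplitz, with entries $p_0,-p_1,-p_2,\dots$. For $d\ge1$,

$$W_{i,i+d}=-p_0p_d+\sum_{j=1}^{i-1}p_jp_{j+d}\le p_d\Big(-p_0+\sum_{j\ge1}p_j\Big)\le0 ,$$

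which completes the proof. Monotonicity is used in the same way in Vigon's work on Wiener–Hopf factors of Lévy processes [18].

**C: Uniqueness and stability.** For a measurable field of unit vectors $u(t)\in\ell^2$, let $J_u$ be the isometry $f\mapsto fu$. Write $\|\cdot\|_\infty$ for the operator norm. We prove the following for families (a)–(c).

*If exact kernels $M_n$ satisfy $\|M_n\|_\infty\to\|A\|_\infty$, then there are unit vector fields $u_n(t)$ and $v_n(y)$ such that*

$$\|M_n-J_{v_n}AJ_{u_n}^\dagger\|_2\to0 .\tag{12}$$

We follow the bound on the largest singular value used in Ref. [12], keeping track of the loss. Let $I=\{t:\pi(t)>0\}$. The kernel $A$ vanishes outside $I\times I$, and in all three families the kernel of $A^2$ is strictly positive on $I\times I$. By the Perron–Jentzsch theorem, the largest eigenvalue of $A^2$ is simple, and has a unit eigenfunction $w$ that is positive on $I$.

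Write a pair of leading unit singular vectors of $M_n$ as $p_n(t)u_n(t)$ and $q_n(y)v_n(y)$, with $p_n,q_n\ge0$. Define

$$d_n(t,y)=A(t,y)-\mathrm{Re}\langle v_n(y)|M_n(t,y)|u_n(t)\rangle .$$

By Eq. (1), $0\le d_n\le2A$. Moreover,

$$\|M_n\|_\infty=\langle q_n|A|p_n\rangle-\iint p_n(t)q_n(y)\,d_n(t,y)\,dt\,dy .$$

The first term on the right is at most $\|A\|_\infty$. It must therefore tend to $\|A\|_\infty$, and the integral must tend to zero. The spectral gap of the compact operator $A^2$ then forces $p_n,q_n\to w$ in $L^2$. Since $\|d_n\|_2\le2$, it follows that $\iint(w\otimes w)\,d_n\to0$.

For any $K>0$,

$$\|M_n-J_{v_n}AJ_{u_n}^\dagger\|_2^2=2\iint A\,d_n\le2K\iint(w\otimes w)\,d_n+4\iint_{A>Kw\otimes w}A^2 .$$

Letting $n\to\infty$ and then $K\to\infty$ proves Eq. (12).

Now suppose that an exact encoding has $S(\rho)=C_q<\infty$. Equations (3) and (4) force $L_M=L_A$. The determinants are entire functions of $s$, so they have the same zeros, and $\|M\|_\infty=\|A\|_\infty$. Applying the argument above with $M$ and its singular vectors held fixed gives $M=J_vAJ_u^\dagger$. Hence

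$$J\rho_tJ^\dagger=J_v|S_t\rangle\langle S_t|J_v^\dagger$$

for $\pi$-almost every $t$. The required isometry is $J^\dagger J_v$, restricted to the support of $\rho_q$.

**D: Memory of the delayed Poisson process.** Choose units with $\tau_L=1$, so that $\mu=1/(1+r)$. Define $v=\mu s$, and let $u\ge0$ solve $u(1+u)=v$.

In Eq. (9), $f^2=\mu e^{-x}1[x>0]$ and $g^2=e^z1[z<r]$. On $(0,r)$ we obtain $h''+h'=vh$, with $h(0)=1$ and $h'(0)=v$. Beyond $r$ the function $c$ is constant, so $h(\infty)=h(r)+h'(r)$.

The function $h+h'$ solves the same differential equation, with initial value $1+v$ and initial slope $v$. By Eq. (10),

$$\det(1+s\rho_q)=\frac{(1+u)^3e^{ur}+u^3e^{-(1+u)r}}{1+2u}=(1+v)\,e^{ur-\Delta},$$

where

$$\Delta=\ln\frac{(1+u)^3+u^3}{(1+u)^3+u^3e^{-(1+2u)r}} .$$

We split the integrand of Eq. (3) as

$$L_A(s)-\ln(1+s)=\big[\mu^{-1}\ln(1+\mu s)-\ln(1+s)\big]+r\big[u-\ln(1+v)\big]-\Delta .$$

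By Eq. (2), the first bracket contributes $-\ln\mu=\ln(1+r)$. The second contributes nothing, because integration by parts gives

$$\int_0^\infty\frac{u-\ln(1+v)}{v^2}\,dv=\Big[\ln\frac u{1+u}-\ln\frac v{1+v}\Big]_0^\infty=0 .$$

Since $ds/s^2=\mu(1+2u)\,du/[u^2(1+u)^2]$, the last term gives the integral in Eq. (7). The stated bounds follow from $0\le\Delta\le u^3/(1+u)^3$ and $\int_0^\infty u(1+2u)(1+u)^{-5}du=1/4$.

**E: Approximate encodings.** In this appendix, entropies, $G$, $\kappa$ and $V$ are in natural units.

*Preliminaries.* With respect to the real Hilbert–Schmidt inner product, the gradient of $L_M(s)$ is $2s(1+sMM^\dagger)^{-1}M$. In terms of the eigenvalues $\lambda$ of $MM^\dagger$, its squared norm is $4\sum s^2\lambda/(1+s\lambda)^2$, which is at most $4sL_M(s)$. Therefore

$$\big|\sqrt{L_M(s)}-\sqrt{L_N(s)}\big|\le\sqrt s\,\|M-N\|_2 .\tag{13}$$

For $R\ge1$, split the entropy of a unit-norm kernel as $F_R+T_R$, where

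$$F_R(M)=\int_0^R\big[L_M(s)-\|M\|_2^2\ln(1+s)\big]\frac{ds}{s^2},\qquad T_R(M)=\int_R^\infty\big[L_M(s)-\ln(1+s)\big]\frac{ds}{s^2}.$$

Differentiating under the integral gives

$$\nabla F_R(M)=-2\ln(MM^\dagger+R^{-1})\,M+c_RM$$

for a constant $c_R$. This gradient is Lipschitz on bounded sets in the Hilbert–Schmidt norm. So, for fixed $R$, the first-order expansion of $F_R$ has a uniformly quadratic remainder.

Let $G_R=\nabla F_R(A)$ and $\kappa_R=\|G_R1_{\Omega^c}\|_2$. Equation (10) implies that $\mathrm{Tr}\rho_q^{\alpha}<\infty$ for $\alpha>1/2$, so $G$ is square integrable. Since $A$ vanishes on $\Omega^c$, dominated convergence in the eigenbasis gives $G_R1_{\Omega^c}\to-2G1_{\Omega^c}$ in $L^2$. In particular $\kappa_R\to\kappa$.

*Lower bound.* Let $N_n$ be kernels of encodings with errors at most $\epsilon_n\to0$. We may assume that their entropies are at most $C_q$. We count the null set carrying the singular part of $\nu$ as lying outside $\Omega$, and set $A=G_R=0$ there.

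Put $B_n(t,y)=\|N_n(t,y)\|_2$. The error bound gives

$$\iint|B_n^2-A^2|\le2\epsilon_n,\qquad\iint_{\Omega^c}B_n^2\le\epsilon_n .$$

Define the exact kernel $M_n=AN_n/B_n$ pointwise, using a fixed unit-norm matrix in place of $N_n/B_n$ where $B_n=0$. The pointwise norm of $N_n-M_n$ is $|B_n-A|$, so $\|N_n-M_n\|_2^2\le2\epsilon_n$.

Equations (4) and (13) give $L_{N_n}\ge L_A-2\sqrt{2s\epsilon_nL_A}$. By Eq. (10),

$$T_R(N_n)\ge T_R(A)-cR^{-1/4}\sqrt{\epsilon_n},\tag{14}$$

where $c$ depends only on the process.

Fix $R$. Our assumption on the entropies and Eq. (14) imply

$$F_R(M_n)=F_R(N_n)+o(1)\le F_R(A)+o(1).$$

Since $L_{M_n}\ge L_A$, it follows that $L_{M_n}\to L_A$ in $L^1(0,R)$. The entire functions $\det(1+sM_nM_n^\dagger)$ are bounded by $e^{|s|}$. By Montel's theorem and the identity theorem, they converge locally uniformly to $\det(1+s\rho_q)$. By Hurwitz's theorem, the zeros nearest the origin converge. Thus $\|M_n\|_\infty\to\|A\|_\infty$, and Eq. (12) applies.

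Consequently $\nabla F_R(M_n)$ differs by $o(1)$ from $J_{v_n}G_RJ_{u_n}^\dagger$, whose kernel has pointwise norm $|G_R|$. Expanding about $M_n$, and using $F_R(M_n)\ge F_R(A)$, we find

$$F_R(N_n)\ge F_R(A)-\iint|G_R|\,|B_n-A|-o(\sqrt{\epsilon_n}).$$

For $K>0$, we bound the integral on three regions:

- On $\Omega^c$ it is at most $\kappa_R\sqrt{\epsilon_n}$.
- On $\Omega\cap\{|G_R|\le KA\}$ it is at most $K\iint|B_n^2-A^2|\le2K\epsilon_n$.
- On the rest of $\Omega$ it is at most $\sqrt{2\epsilon_n}$ times the $L^2$ norm of $G_R$ there. That norm tends to zero as $K\to\infty$.

Adding Eq. (14), the entropy of $N_n$ is at least $C_q-(\kappa_R+cR^{-1/4}+o(1))\sqrt{\epsilon_n}$. Letting $R\to\infty$ proves the lower bound in Eq. (8).

*Upper bound.* The kernel $G$ is supported in $I\times I$. Let $Z$ be a real, unit-norm, finite linear combination of indicators of closed rectangles in the interior of $(I\times I)\setminus\Omega$. Such kernels are dense in the unit sphere of real $L^2$ on that region. Each has some finite rank $k$, and $\pi$ is bounded below on its support.

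Put $N=A+\sqrt\epsilon Z$, with $\epsilon\le1$, and

$$N'(t,y)=N(t,y)\big(1+\epsilon\|Z(t,\cdot)\|^2/\pi(t)\big)^{-1/2},\qquad t\in I .$$

Then $N'$ defines a pure-state encoding, read by measuring $y$. Its density exceeds $P$ only on $\Omega^c$, so its error is at most $\epsilon$. Since $\|N'-N\|_2=O(\epsilon)$,

$$F_R(N')=F_R(A)+\sqrt\epsilon\,\langle G_R,Z\rangle+O(\epsilon).$$

The operator $N'$ is $N$ composed with a contraction, so $L_{N'}\le L_N$. Equation (13) gives $L_N-L_A\le2\sqrt{s\epsilon L_A}+s\epsilon$. Interlacing of singular values under a perturbation of rank $k$ gives $L_N-L_A\le k\ln(1+2s)$. Combining these bounds,

$$L_{N'}-L_A\le\sqrt{s\epsilon}\,\Big(2\sqrt{L_A}+\sqrt{k\ln(1+2s)}\Big).$$

Hence $T_R(N')\le T_R(A)+c'R^{-1/4}\sqrt\epsilon$, with $c'$ independent of $R$ and $\epsilon$. Letting $\epsilon\to0$ and then $R\to\infty$ gives

$$\limsup_{\epsilon\to0}\frac{C(\epsilon)-C_q}{\sqrt\epsilon}\le-2\langle G,Z\rangle .$$

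The infimum of the right side over $Z$ is $-\kappa$. This completes the proof of Eq. (8).

*The uniform process.* Set $\tau=1$, $x=1-t$ and $k_n=(n-\frac12)\pi$, so that $\sqrt{\lambda_n}=\sqrt2/k_n$. The singular value decomposition is

$$A=\sqrt2\,1[y<x]=\sum_n2\sqrt{\lambda_n}\,\sin(k_nx)\cos(k_ny).$$

Therefore $G=g(x+y)+g(x-y)$, where $g(p)=\sum_n\sqrt{\lambda_n}\ln\lambda_n\,\sin(k_np)$. This function is odd, and satisfies $g(2-p)=g(p)$.

On the region $y>x$, substitute $p=x+y$ and $q=y-x$, and reflect the part with $p>1$. This gives

$$\|G1_{\Omega^c}\|_2^2=\iint_{0<q<p<1}\big[g(p)-g(q)\big]^2dp\,dq=\int_0^1g^2-\Big(\int_0^1g\Big)^2 .$$

Here $\int_0^1g^2=\frac12\sum_n\lambda_n\ln^2\lambda_n$ and $\int_0^1g=2^{-1/2}\sum_n\lambda_n\ln\lambda_n$. The difference is $V/2$, and so $\kappa=\sqrt{2V}$.

For the numerical value, $V$ is four times the second derivative of $\ln[(1-2^{-z})\zeta(z)]$ at $z=2$, which is approximately $2.6838$. In bits, $\kappa\approx3.342$.

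**F: A renewal process whose q-machine is not optimal.** We adapt the three-term polynomials that Hardy and Littlewood used in the majorant problem [19]. Entropies are again in natural units, and $\eta(x)=-x^2\ln x^2$.

Let $k$ be a real smooth function of unit $L^2$ norm, compactly supported in $(0,4)$. Let $\phi(t)=k(t-T)^2$, with $T$ large. The kernel $\sqrt\mu\,k(t+y-T)$ is exact. The protocol of Ref. [4] implements it as a simulator, because that protocol does not use the sign of the wavefunction.

With $z=T-y$, this kernel is $\sqrt\mu\,K$, where $K(t,z)=k(t-z)$ for $t>0$ and $z<T$. Let $K'$ be circular convolution by $k$ on $[0,T]$, whose singular values are $|\hat k(2\pi n/T)|$ for $n\in\mathbb Z$.

The difference $K-K'$ consists of three corner blocks. Each is, up to sign and a change of coordinates, the Hankel operator with kernel $k(t+y)$. That operator is trace class because $k$ is smooth with compact support. Hence $\|K-K'\|_1=O(1)$ as $T\to\infty$.

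Both operator norms are at most $\int|k|$, and $\eta$ is Lipschitz on bounded intervals. Mirsky's inequality states that the $\ell^1$ distance between the ordered singular values is at most $\|K-K'\|_1$. Since $\mu T\to1$, the entropy of this simulator is

$$-\ln\mu+\mu\,\mathrm{Tr}\,\eta(|K|)=-\ln\mu+\int\eta(|\hat k(\omega)|)\,\frac{d\omega}{2\pi}+o(1).\tag{15}$$

Now fix a smooth $\chi\ge0$ of unit norm, compactly supported in $(0,1)$. For $0<w<1$, put $\chi_w(t)=w^{-1/2}\chi(t/w)$. For $0<a<1$ and $b>0$, take

$$k_\pm(t)=\frac{\chi_w(t)+a\chi_w(t-1)\pm b\chi_w(t-3)}{\sqrt{1+a^2+b^2}} .$$

The three pulses are disjoint, so the two signs give the same process. The plus sign gives its q-machine.

Write $g_\pm(\omega)=1+ae^{-i\omega}\pm be^{-3i\omega}$. We use the identity $\eta(xy)=x^2\eta(y)+y^2\eta(x)$, and the orthonormality of the integer translates of $\chi_w$. The difference between the two integrals in Eq. (15), multiplied by $1+a^2+b^2$, becomes

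$$\int_0^{2\pi}\big[\eta(|g_+|)-\eta(|g_-|)\big]\frac{d\omega}{2\pi}+\int\big(|g_+|^2-|g_-|^2\big)\,w\,\eta(|\hat\chi(w\omega)|)\,\frac{d\omega}{2\pi}.\tag{16}$$

The function $|g_+|^2-|g_-|^2$ is a combination of $\cos2\omega$ and $\cos3\omega$. By the Riemann–Lebesgue lemma, the second term of Eq. (16) tends to zero as $w\to0$.

For $n\ge1$, the $n$th Fourier coefficient of $\ln|1+ae^{i\omega}|^2$ is $(-1)^{n+1}a^n/n$. Therefore

$$\frac{d}{db}\bigg|_{b=0}\int_0^{2\pi}\eta(|g_\pm|)\,\frac{d\omega}{2\pi}=\mp2\Big(\frac{a^3}3-\frac{a^3}2\Big)=\pm\frac{a^3}3 .$$

The first term of Eq. (16) is thus positive for small $b>0$. Choose $b$ small, then $w$ small, then $T$ large. The simulator built from $k_-$ then has strictly less memory than the q-machine of the same process.
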